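# Exact Finite Formulations of Infinite-horizon Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Markov decision processes (MDPs) with exponential utility are solved by truncation, and the resulting linear programs (LPs) grow without bound as the tolerance shrinks. We determine which instances can be solved exactly by a program of finite size. On any interval of risk parameters, four properties are equivalent: the optimal value is given by a finite LP with elementary coefficients; it is given by some finite program, convex or not, written with arithmetic, exponentials and logarithms; it piecewise satisfies an algebraic differential equation; and the optimal total costs have piecewise polynomial distribution functions. Unless these costs take finitely many values, the four properties force the reciprocal of the discount factor to be a weak Perron number. Every weak Perron number occurs. The main step is an analogue, for the risk-sensitive Bellman recursion, of Hölder's theorem on the Gamma function.

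## 1 Introduction

A discounted Markov decision process (MDP) with a risk-neutral objective is solved exactly by one finite linear program (LP) [9]. Risk-sensitive MDPs (RMDPs), introduced by Howard and Matheson [15], replace the expected cost by an expected exponential utility with risk parameter $\gamma$. Several versions of this model also have exact finite formulations. Kumar et al. [18] gave an LP for finite horizons. Denardo and Rothblum [8] and Su et al. [22] gave LPs for undiscounted stopping and total-reward problems. Anantharam and Borkar [2] expressed the optimal long-run growth rate of reward as a concave program.

Discounting changes the picture, because the value at $\gamma$ depends on the value at $\gamma\beta$, where $\beta$ is the discount factor [6]. Optimal policies can still be described finitely: Jaquette [16] showed that they may be taken stationary after finitely many periods, and Bäuerle et al. [4] recently gave a detailed proof. The values, however, are computed by truncation. Hau et al. [13] bounded the resulting loss. Zhang, Sinha, Hemmati and Schaefer [26] developed value iteration, LP and policy iteration methods with explicit stopping rules. Their LP uses $\Theta(\ln(1/\epsilon))$ risk levels at tolerance $\epsilon$, and they note that the finite-horizon LP does not represent the exact problem.

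In this paper, we ask whether some other finite program does, and for which instances. Exceptions exist. Let $\beta=(\sqrt5-1)/2$ and take two states and one action. State 0 has cost 0, stays put with probability $\beta$, and otherwise moves to state 1. State 1 has cost 1 and returns to state 0. The total costs from the two states are uniform on $[0,1]$ and $[1,1/\beta]$, so the value of state 0 is $(e^\gamma-1)/|\gamma|$. We show that all exceptions are of this general kind.

Lehrer et al. [19] characterized risk-neutral values as functions of the discount factor. The work closest to our method descends from Hölder's theorem that the Gamma function satisfies no algebraic differential equation [14]. Adamczewski, Dreyfus and Hardouin [1] proved such results for linear shift, $q$-difference and Mahler equations with rational-function coefficients. The substitution $z=e^\gamma$ turns our recursion into a Mahler equation when $1/\beta$ and the costs are integers. In general, its coefficients involve exponentials with incommensurable frequencies, which their theorem does not cover. We borrow two ideas from this literature: adjoining derivatives to a difference system [11, 12], and treating irreducible blocks and their determinants separately [1, 3].

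Our recursion is also a vector refinement equation. For a single equation with integer translations, Dubickas and Xu [10] showed that piecewise smooth solutions are splines, and Dai et al. [7] classified those splines. Perron numbers arise from self-similar tilings by a counting argument of Lind and Thurston [20, 23]. We extend that argument to overlapping pieces with arbitrary laws.

**Contributions:** We treat arbitrary finite RMDPs, every discount factor, and both signs of $\gamma$.

- We prove that the moment generating function of a discounted cost satisfies an algebraic differential equation only if the distribution function is piecewise polynomial (Theorem 1).
- We characterize the RMDPs that have an exact finite formulation. Whenever any such formulation exists, an LP exists (Theorem 2).
- For each $\beta$, we list all value functions with such a formulation. The list depends only on whether $1/\beta$ is a weak Perron number (Theorem 3).

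To our knowledge, these questions have not been studied before. For a discount factor such as $0.9$ or $0.99$, the answer is that an instance has an exact finite formulation only if its optimal total cost is determined after finitely many periods.

## 2 Infinite-horizon RMDPs

This section reduces the optimal value function to finitely many probability laws. Longer proofs are deferred to the appendix.

**Table 1: Table of Notation**

| Symbol | Description |
|---|---|
| $\beta,\ \lambda$ | Discount factor in $(0,1)$, and $\lambda=1/\beta$ |
| $\Gamma$ | Risk parameters, $[-d_{\max},d_{\max}]\setminus\{0\}$ |
| $I$ | An interval of positive length contained in $\Gamma$ |
| $\hat\mu(t)$ | Transform $\int e^{tz}\,d\mu(z)$ of a law $\mu$ |
| $E,\ K$ | Ring of finite sums $\sum\kappa_je^{b_jt}$ with $\kappa_j\in\mathbb C$ and *exponents* $b_j\in\mathbb R$, and its fraction field |
| $\mathcal M$ | Field of meromorphic functions on $\mathbb C$ |
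| $\sigma,\ \partial$ | $\sigma f(t)=f(\lambda t)$, and $\partial=d/dt$ |

### 2.1 Problem Definition

We use the model of [26]. The state space $\mathcal S$ and action space $\mathcal A$ are finite, the transition probabilities are $P^a(x,y)$, and the costs are $c(x,a)\ge0$. With $Z=\sum_{i\ge0}\beta^ic(x_i,a_i)$ and $x_0=x$, the optimal value is

$$v^*(x;\gamma)=\inf_{\boldsymbol\pi}\ \operatorname{sgn}(\gamma)\,\mathbb E\,e^{\gamma Z},$$

where $\boldsymbol\pi$ ranges over sequences of deterministic decision rules. It satisfies the Bellman equation [26, Theorem 1]

$$v^*(x;\gamma)=\min_{a\in\mathcal A}\ e^{\gamma c(x,a)}\sum_yP^a(x,y)\,v^*(y;\gamma\beta).\tag{1}$$

### 2.2 Cost Distributions

A *law* is a probability measure with compact support in $[0,\infty)$. Its transform is an entire function. A *$\beta$-law* is the law of $Z$ from some state of a finite Markov chain, that is, of an RMDP with one action. The laws $\mu_y$ from the states of a chain satisfy

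$$\hat\mu_y(\lambda t)=e^{\lambda c(y)t}\sum_{y'}P(y,y')\,\hat\mu_{y'}(t).\tag{2}$$

A law is a *spline* if its distribution function is piecewise polynomial with finitely many pieces. Atoms are allowed. For a spline, integration by parts gives

$$\hat\mu(t)=\sum_{b\in\mathcal B}e^{bt}\,p_b(1/t),\tag{3}$$

with $\mathcal B\subset\mathbb R$ finite and real polynomials $p_b$. All $p_b$ are constant exactly when $\mu$ has finite support.

**Lemma 1.** *Given $x$ and $I$, there are distinct $\beta$-laws $\mu_1,\dots,\mu_J$ such that*

$$v^*(x;\gamma)=\min_{j\le J}\ \operatorname{sgn}(\gamma)\,\hat\mu_j(\gamma),\qquad\gamma\in I.\tag{4}$$

*Each $\mu_j$ is the law of $Z$ under an ultimately stationary policy and attains the minimum on some subinterval. The minimizing index changes only finitely often.*

We call $\mu_1,\dots,\mu_J$ the *active laws* at $x$ on $I$.

**Lemma 2.** *Suppose the law from state $x$ of an $n$-state chain has finite support. Then the law from every state that is reachable from $x$ and lies on a cycle is a point mass. Hence $Z$ is almost surely a function of $x_0,\dots,x_n$.*

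## 3 Differential Equations for RMDPs

In this section, we prove the analogue of Hölder's theorem. An analytic function $f$ is *differentially algebraic* if $Q(t,f,f',\dots,f^{(m)})=0$ for some nonzero complex polynomial $Q$. Equivalently, its derivatives generate a field of finite transcendence degree. The differentially algebraic elements of $\mathcal M$ form a $\sigma$-stable field containing $K(t)$.

**Lemma 3.** *Let $f\in\mathcal M$ be differentially algebraic, and suppose $f,\sigma f,\sigma^2f,\dots$ span a finite-dimensional space over $K$. Then $f$ satisfies a nontrivial homogeneous linear differential equation with coefficients in $E[t]$.*

**Lemma 4.** *If the transform of a $\beta$-law satisfies such a linear equation, then the law is a spline.*

Here is the idea of the proofs, which are in Appendix B. We adjoin successive derivatives to the difference system satisfied by $f$. An algebraic differential equation bounds the dimensions of the resulting Galois groups. Two properties of exponential sums turn this into a bound on linear spans, which gives Lemma 3. On the cost axis, the linear equation becomes a delay equation, so the law is piecewise analytic. The scaling in (2) then forces the pieces to be polynomials.

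**Theorem 1.** *The transform of a $\beta$-law is differentially algebraic if and only if the law is a spline.*

*Proof.* By (2), the $K$-span of the $\hat\mu_y$ is finite-dimensional and $\sigma$-stable, so Lemmas 3 and 4 apply. Conversely, the function (3) lies in $K(t)$. □

## 4 Exact LP for RMDPs

We say that $v^*(x;\cdot)$ has an *exact LP* on $I$ if it is the optimal value of one finite LP whose coefficients are real linear combinations of functions $\gamma^ke^{b\gamma}$, with integers $k\ge0$ and $b\in\mathbb R$. The truncated LPs of [26] have coefficients of this type.

We say that it has a *finite formulation* on $I$ if its graph over $I$ is first-order definable, with real constants, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This covers every program with finitely many variables and constraints written using arithmetic, $\exp$ and $\ln$. Semidefinite, geometric, exponential-cone, nonconvex, binary and min–max programs are all included.

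**Lemma 5.** *After finitely many points are removed, the domain of a one-variable function definable in $\mathbb R_{\exp}$ is a finite union of open intervals. On each of them the function is analytic and differentially algebraic.*

*Proof.* We use results of Wilkie [25] and Jones and Wilkie [17]. The domain is a finite union of points and intervals. Away from finitely many points, the function is locally the first coordinate of a solution $y(\gamma)\in\mathbb R^m$ of $m$ polynomial equations in $\gamma,e^\gamma,y_1,e^{y_1},\dots,y_m,e^{y_m}$, with nonsingular Jacobian in $y$. Such a solution is analytic. By implicit differentiation, the field generated by these $2m+2$ functions is closed under differentiation. □

**Theorem 2.** *For any RMDP, state $x$ and interval $I$, the following are equivalent.*

*(a) $v^*(x;\cdot)$ has an exact LP on $I$.*

*(b) $v^*(x;\cdot)$ has a finite formulation on $I$.*

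*(c) $v^*(x;\cdot)$ is differentially algebraic near all but finitely many points of $I$.*

*(d) Every active law at $x$ on $I$ is a spline.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 5. Under (c), each $\hat\mu_j$ satisfies an algebraic differential equation on an interval, and hence on $\mathbb C$. Theorem 1 gives (d).

Under (d), let $d$ bound the degrees in (3) for all active laws. By (4), $v^*(x;\gamma)$ equals

$$\max\{h:\ \gamma^{2d}h\le\operatorname{sgn}(\gamma)\,\gamma^{2d}\hat\mu_j(\gamma),\ j=1,\dots,J\}.$$

The sign of $\gamma$ is constant on $I$, so this is an exact LP. □

Letting the size and shape of the program depend on $\gamma$ helps at only countably many points.

**Corollary 1.** *Suppose no active law at $x$ on $I$ is a spline. Then, for all but countably many $\gamma\in I$, the number $v^*(x;\gamma)$ is not definable in $\mathbb R_{\exp}$ from $\gamma$, $\beta$ and the entries of $P$ and $c$.*

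*Proof.* Only countably many functions of $\gamma$ are definable from $\beta,P,c$. Suppose one of them agrees with some $\pm\hat\mu_j$ at uncountably many points. By Lemma 5 they agree on an interval, and $\hat\mu_j$ is differentially algebraic. This contradicts Theorem 1. □

## 5 Discount Factors for Exactly Solvable RMDPs

It remains to decide when condition (d) can hold. A real number $\lambda>1$ is a *weak Perron number* if it is an algebraic integer and all its conjugates have modulus at most $\lambda$. Examples are $2$, $\sqrt2$ and the golden ratio. The only rational examples are integers.

**Lemma 6.** *If some $\beta$-law is a spline with infinite support, then $1/\beta$ is a weak Perron number.*

The other states of the chain need not have spline laws, and their contributions may overlap. The proof in Appendix C.1 therefore replaces a tiling by a graph built from the linear relations among the laws.

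**Lemma 7.** *Every finitely supported law is a $\beta$-law. If $1/\beta$ is a weak Perron number, so is every spline. In both cases, the initial state can be chosen to have cost zero and never be revisited.*

**Theorem 3.** *Fix $\beta$ and $I$. Let $\mathcal L_\beta$ be the set of all splines if $1/\beta$ is a weak Perron number, and the set of finitely supported laws otherwise. Among optimal value functions with discount factor $\beta$, those with a finite formulation on $I$ are exactly the functions*

$$\gamma\mapsto\min_{j\le J}\ \operatorname{sgn}(\gamma)\,\hat\mu_j(\gamma),\qquad J\ge1,\quad\mu_1,\dots,\mu_J\in\mathcal L_\beta.$$

*Proof.* Necessity follows from Theorem 2 and Lemma 6. Conversely, realize each $\mu_j$ by Lemma 7, and merge the initial states into one state with $J$ actions. The value there is the displayed minimum, and Theorem 2 supplies an exact LP. □

**Corollary 2.** *Suppose $1/\beta$ is not a weak Perron number, for example because $\beta\in(1/2,1)$ is rational. Suppose all transition probabilities are positive and $\min_ac(y,a)$ is not constant in $y$. Then no state has a finite formulation on any interval, and the conclusion of Corollary 1 holds throughout $\Gamma$.*

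*Proof.* By Lemma 6, it suffices to exclude an active law with finite support. By the proof of Lemma 1, the policy of such a law ends with a decision rule $\pi$ that is optimal for all small $\gamma$ of the relevant sign. Every state is reached while $\pi$ is in use and lies on a cycle. By Lemma 2, the total cost under $\pi$ is deterministic from every state.

All states are successors of each state, so these totals have a common value $z$. Thus $c(y,\pi(y))=(1-\beta)z$ for all $y$. A cheaper action would improve on $\pi$, so $\min_ac(y,a)$ is constant, a contradiction. □

**Remark 1.** No discount factor makes every instance exactly solvable. Take a zero-cost state that moves, with probability $1/2$ per period, to an absorbing state of cost $1-\beta$. Its law has an atom at every $\beta^i$, $i\ge1$, so it is not a spline.

## 6 Conclusion

We characterized the discounted RMDPs with an exact finite formulation. They are the instances whose optimal cost is settled in finite time, together with spline instances at reciprocals of weak Perron numbers. For every other instance, no finite program written with arithmetic, exponentials and logarithms can replace truncation. We have not addressed how small an approximate formulation can be, or how efficiently the spline condition can be tested.

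## A Proofs for Section 2

### A.1 Proof of Lemma 1

For each sign of $\gamma$, there are $\gamma_0>0$ and a stationary policy $\pi$ that is optimal from every state for all $\gamma$ of that sign with $|\gamma|\le\gamma_0$ ([16], [4, Theorem 4.1]). Choose $N\ge1$ with $\beta^Nd_{\max}\le\gamma_0$. Iterating (1) $N$ times shows that, on $I$, $v^*$ is the minimum over the finitely many policies that follow $\pi$ from period $N$ on. Each of them defines a chain on $\mathcal S\times\{0,\dots,N\}$, and hence a $\beta$-law.

Distinct laws have distinct entire transforms, which agree at finitely many points of the bounded set $I$. Discard the laws that attain the minimum on no subinterval. By continuity, (4) still holds. □

### A.2 Proof of Lemma 2

If $y'$ is reachable from $y$ in $i$ steps, then $\operatorname{supp}\mu_y$ contains a translate of $\beta^i\operatorname{supp}\mu_{y'}$. So all states reachable from $x$ have finitely supported laws. If $y=y'$ and $i\ge1$, the two finite sets have the same cardinality and therefore coincide, so their diameter is zero. Finally, some state repeats among $x_0,\dots,x_n$, and that state lies on a cycle. □

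## B Proofs for Section 3

The functions $t^je^{bt}$ are linearly independent, so $t$ is transcendental over $K$. Laurent expansion at $0$ shows that the only elements of $\mathcal M$ fixed by $\sigma$ are constants. Sections B.1 and B.2 hold for every $\lambda>1$, so they also apply to powers of $\sigma$.

### B.1 Exponential Sums

For a finitely generated group $\Lambda\subset\mathbb R$, let $E_\Lambda$ consist of the sums with exponents in $\Lambda$, and let $K_\Lambda$ be its fraction field. The ring $E_\Lambda$ is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero monomials. We consider primes up to units.

Given $\Lambda\subset\Lambda'$, a *twist* is an automorphism $e^{bt}\mapsto\chi(b)e^{bt}$ of $K_{\Lambda'}$, where $\chi:\Lambda'\to\mathbb C^*$ is a character trivial on $\Lambda$. Twists commute with $\partial$. The elements of $E_{\Lambda'}$ fixed by all twists are those of $E_\Lambda$.

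**Lemma 8.** *For $0\ne q\in E_\Lambda$ there is $N\ge1$ with the following property. Let $\Lambda'\supset\Lambda+\lambda^{-N}\Lambda$ be finitely generated. Then every twist-invariant set of primes of $E_{\Lambda'}$ that all divide both $q$ and $\sigma^{-N}q$ is empty.*

*Proof.* The *width* of a nonzero sum is its largest exponent minus its smallest. Width is additive under products and vanishes only on units. Up to units, $q$ has finitely many divisors in $E_\Lambda$. Choose $N$ so that $\lambda^{-N}\operatorname{width}(q)$ is less than the width of each nonunit divisor.

Let $p$ be the product of the given primes, scaled so that its term of least exponent is $1$. Every twist fixes $p$, and hence $q/p$. So $p$ divides $q$ in $E_\Lambda$. It also divides $\sigma^{-N}q$, whose width is $\lambda^{-N}\operatorname{width}(q)$. Thus $p$ is a unit. □

**Lemma 9.** *If $\sigma$ extends to an automorphism of a finite field extension $K'$ of $K$, then $K'=K$.*

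*Proof.* Write $K'=K(w)$, scaling $w$ so that its monic minimal polynomial $\Phi$ has coefficients in some $E_\Lambda$. Let $q$ be the discriminant of $\Phi$, and take $N$ from Lemma 8. The element $\sigma^{-N}w$ also generates $K'$, and its minimal polynomial has discriminant $\sigma^{-N}q$. Choose $\Lambda'$ as in Lemma 8, large enough that $K_{\Lambda'}(w)=K_{\Lambda'}(\sigma^{-N}w)$.

A prime of $E_{\Lambda'}$ that ramifies in this extension divides both discriminants. Twists fix $\Phi$, so they permute the ramified primes. By Lemma 8 there are none.

By purity of the branch locus, the normalization of the torus $\operatorname{Spec}E_{\Lambda'}$ in the extension is a finite étale cover. Every connected such cover of a complex torus is dominated by an $n$th power map. So $\Phi$ has a root in $K_{\frac1n\Lambda'}\subset K$, and it has degree one. □

**Lemma 10.** *Let $\alpha\in K^*$, $h\in K$ and $m\ge1$ satisfy $\partial^m\log\alpha=\lambda^m\sigma h-h$. Then $\alpha=\kappa\,\sigma r/r$ for some $\kappa\in\mathbb C^*$ and $r\in K^*$.*

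*Proof.* Let $h\in K_\Lambda$ have denominator $q\in E_\Lambda$, and take $N$ from Lemma 8. Since $\partial^m\log\sigma r=\lambda^m\sigma(\partial^m\log r)$, iterating the hypothesis gives

$$h-\lambda^{-mN}\sigma^{-N}h=\partial^m\log r_N\quad\text{for some }r_N\in K^*.$$

Choose $\Lambda'$ as in Lemma 8 with $r_N\in K_{\Lambda'}$. Call a prime $p$ of $E_{\Lambda'}$ *good* if $h-n_p\,\partial^m\log p$ has no pole at $p$ for some integer $n_p$. A prime not dividing $q$ is good, with $n_p=0$. A prime not dividing $\sigma^{-N}q$ is good, with $n_p$ the order of $r_N$ at $p$. Twists permute the primes that are not good, so Lemma 8 shows that all primes are good.

Put $r=\prod_{p\mid q}p^{n_p}$. Then $h_0=h-\partial^m\log r$ lies in $E$. The function $\alpha_0=\alpha r/\sigma r$ satisfies $\partial^m\log\alpha_0=\lambda^m\sigma h_0-h_0$, which is entire. So $\alpha_0$ has no zeros or poles, and Hadamard's theorem gives $\alpha_0=\kappa e^{bt}$. Here $b$ is real because $\alpha_0\in K$. Replace $r$ by $re^{bt/(\lambda-1)}$. □

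### B.2 Difference Galois Theory

We use standard facts from [24, Chapter 1]. Let $L$ be one of $K$, $K(t)$, $\mathcal M$, and let $M\in GL_d(L)$. A *Picard–Vessiot (PV) ring* for $\sigma Y=MY$ is an $L$-algebra $R$ with an automorphism extending $\sigma$ and no nontrivial $\sigma$-stable ideal. It is generated by the entries of a matrix $U$ with $\sigma U=MU$, together with $1/\det U$.

- **(G1)** The $\sigma$-fixed elements of $R$ are the complex constants. The $L$-automorphisms commuting with $\sigma$ act by $U\mapsto Ug$ and form an algebraic group $G\subset GL_d(\mathbb C)$, whose fixed ring is $L$. Its invariant subspaces correspond to subsystems over $L$. An inclusion of PV rings induces a surjection of groups.
- **(G2)** Over the algebraic closure $\bar L$, the scheme $\operatorname{Spec}R$ is a coset $U_*G$ with $U_*\in GL_d(\bar L)$.
- **(G3)** For some $m$, $R$ is a product of $m$ domains, each a PV ring for $\sigma^m$.
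- **(G4)** If $U$ generates a PV ring over $\mathcal M$, then its subring $L[U,1/\det U]$ is a PV ring over $L$.

By (G1) and (G4), a solution $F\in\mathcal M^d$ equals $Uv$ with $v\in\mathbb C^d$. By (G2), the polynomial relations among its entries define, over $\bar L$, the closure of $U_*Gv$. Therefore

$$\operatorname{trdeg}_LL(F)=\dim Gv,\qquad\dim_L\operatorname{span}(F_1,\dots,F_d)=\dim_{\mathbb C}\operatorname{span}(Gv).\tag{5}$$

### B.3 Proof of Lemma 3

Let $V$ be the $K$-span of the $\sigma^if$. All its elements are differentially algebraic, and $\sigma V=V$ by dimension.

**Step 1: Irreducible blocks.** Consider the system over $K$ defined by the direct sum of $V$ and $Kt$. By (G3), after replacing $\lambda$ by a power, its PV ring is a domain. The algebraic closure of $K$ in the fraction field of this ring is finite over $K$ and $\sigma$-stable. By Lemma 9 it equals $K$. The ring therefore stays a domain over $\bar K$, and the Galois group is connected by (G2).

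Take a composition series of $V$ by $\sigma$-stable subspaces, and let $B$ be the matrix of one factor. The group of $B\oplus(\lambda)$ over $K$ is connected and irreducible on the first summand. Its commutator subgroup is then connected and irreducible there too, because a connected irreducible linear group is generated by its commutators and scalars. This subgroup fixes $t$, so it lies in the group of $B$ over $K(t)$. Hence:

$$\text{the identity component of the group of }B\text{ over }K(t)\text{ acts irreducibly.}\tag{6}$$

Now take $K(t)$-spans, inside $\mathcal M$, of the terms of the composition series. By (6), each factor either vanishes or keeps its dimension. So the $K(t)$-span of $V$ has a basis $F=(F_1,\dots,F_d)^\top$ with $\sigma F=MF$, where $M\in GL_d(K(t))$ is block triangular. Every diagonal block $B$ has entries in $K$ and satisfies (6).

**Step 2: Adjoining derivatives.** The derivation $\delta=t\partial$ commutes with $\sigma$. Let $s$ be a formal variable fixed by $\sigma$, and put $w[s]=\sum_j\delta^jw\,s^j/j!$. Then $\sigma F[s]=M[s]F[s]$. Modulo $s^{n+1}$, this is a difference system of size $d(n+1)$.

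Construct nested PV rings over $\mathcal M$ for these systems by adjoining block triangular matrices $U_0,U_1,\dots$ in turn, each time dividing by a maximal $\sigma$-stable ideal. We obtain $U=\sum U_js^j$ with $U_0$ invertible and $\sigma U=M[s]U$. Moreover $F[s]=Uv$ for some $v=\sum v_js^j\in\mathbb C[[s]]^d$.

By (G4) we get Galois groups $G_n\subset GL_d(\mathbb C[s]/s^{n+1})$ over $K(t)$. They are block triangular, and the truncations $G_n\to G_{n-1}$ are onto. The kernel of a truncation is $\{1+s^nX:X\in\mathfrak n_n\}$, where $\mathfrak n_n$ is a linear space stable under conjugation by $G_0$. The fiber of $G_nv\to G_{n-1}v$ through $v$ contains $v+s^n\mathfrak n_nv_0$, so

$$\dim G_nv\ \ge\ \dim G_{n-1}v+\dim\mathfrak n_nv_0.$$

The entries of $F$ are differentially algebraic, so (5) bounds $\dim G_nv$ independently of $n$. Thus $\mathfrak n_nv_0=0$ for large $n$, and then $\mathfrak n_n$ annihilates all of $G_0v_0$. This orbit spans $\mathbb C^d$ by (5), since $F$ is a basis. Hence $\mathfrak n_n=0$ for large $n$. The inverse limit $G\subset GL_d(\mathbb C[[s]])$ is therefore an algebraic group, isomorphic to $G_n$ for all large $n$.

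**Step 3: Determinants.** Fix a diagonal block $B$ and put $\alpha=\det B\in K^*$. A subscript $B$ denotes the corresponding block of a matrix. Write

$$\log\frac{\det U_B(s)}{\det U_B(0)}=\sum_{j\ge1}\eta_j\frac{s^j}{j!}.$$

Then $\sigma\eta_j-\eta_j=\delta^j\log\alpha$. An element $g\in G$ sends $\eta_j$ to $\eta_j+\phi_j(g)$, where $\phi_j:G\to(\mathbb C,+)$ is an algebraic homomorphism. Such homomorphisms form a finite-dimensional space. So some combination $\eta=\eta_m+\sum_{j<m}\kappa_j\eta_j$ is $G$-invariant and lies in $K(t)$.

Expand both sides of

$$\sigma\eta-\eta=\delta^m\log\alpha+\sum_{j<m}\kappa_j\,\delta^j\log\alpha$$

in $K((1/t))$ and compare coefficients of $t^m$. This gives $\lambda^m\sigma h-h=\partial^m\log\alpha$ with $h\in K$. By Lemma 10, $\alpha=\kappa\,\sigma r/r$. Each $\eta_j-\delta^j\log r$ is then fixed by $\sigma$, so $\eta_j\in K(t)$ and $\phi_j=0$. In other words, $\det g_B$ is independent of $s$ for every $g\in G$.

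**Step 4: The unipotent radical.** Let $\mathfrak u$ be the Lie algebra of the unipotent radical of $G$. We show that $\mathfrak u_B=0$. Let $\mathfrak l_j$ be the space of $s^j$-coefficients of those elements of $\mathfrak u_B$ that are divisible by $s^j$.

A unipotent radical acts trivially in an irreducible representation, so $\mathfrak l_0=0$. Only finitely many $\mathfrak l_j$ are nonzero, and $[\mathfrak l_i,\mathfrak l_j]\subset\mathfrak l_{i+j}$. Hence $\mathfrak l=\sum_j\mathfrak l_j$ is a nilpotent Lie algebra. By Lie's theorem, it has a common eigenvector.

The group of $B$ normalizes $\mathfrak l$ and permutes its finitely many common eigenspaces, so the identity component preserves each one. By (6), $\mathfrak l$ consists of scalar matrices. By Step 3, these have trace zero. Thus $\mathfrak l=0$ and $\mathfrak u_B=0$.

**Step 5: Linear spans.** By Step 4, $\mathfrak u$ is strictly block triangular, so every product of $d$ of its elements vanishes. The unipotent radical $\exp\mathfrak u$ therefore lies in a finite-dimensional complex space $\mathcal N$ of matrices.

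By the Levi decomposition, $G=(\exp\mathfrak u)H$ with $H$ reductive. Complete reducibility makes $(\mathbb C[s]/s^{n+1})^d$ a direct sum of copies of the $H$-module $\mathbb C^d$. So $Hv$ spans a space of dimension at most $d^2$, and

$$\dim\operatorname{span}(G_nv)\le d^2\dim\mathcal N\quad\text{for all }n.$$

By (5), all derivatives of the entries of $F$ lie in one finite-dimensional $K(t)$-space. That space also contains $f,f',f'',\dots$. Clearing denominators in a linear relation among them proves the lemma. □

### B.4 Proof of Lemma 4

We work with Schwartz distributions in the cost variable $z$. The ring $E$ acts on them, with $e^{bt}$ acting as the translation $\tau_b$. Let $D$ be the push-forward under $z\mapsto\lambda z$, and let $\theta=z\,d/dz$.

A distribution is *holonomic* on an open interval if a nonzero operator in $\mathbb C[z,d/dz]$ annihilates it there. This operator ring is an Ore domain, so holonomic distributions are closed under sums and under applying such operators.

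**Step 1: The law $\mu$ is piecewise analytic.** Differentiating a transform corresponds to multiplying by $z$, and multiplying it by $t$ corresponds to $-d/dz$. After a translation, the hypothesis therefore reads

$$L_0\mu=-\sum_{b>0}\tau_bL_b\mu,$$

with finitely many $L_b\in\mathbb C[z,d/dz]$ and $L_0\ne0$. Let $b_*>0$ be a lower bound for the shifts on the right. If $\mu$ is holonomic on $(-\infty,R)$, the equation makes it holonomic on $(-\infty,R+b_*)$.

Starting from $R=0$ and using compact support, we find that $\mu$ is holonomic on $\mathbb R$. It is therefore analytic away from the real zeros $b_1<\dots<b_J$ of the leading coefficient of an annihilator. By analyticity it vanishes outside $[b_1,b_J]$.

**Step 2: Behavior at a left endpoint.** Call a distribution $w$ *tame* if it is holonomic on $\mathbb R$ and $w,Dw,D^2w,\dots$ generate an $E$-module of finite rank. Tame distributions are closed under linear combinations and translations. By (2), $\mu$ is tame.

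Let $w$ be tame, supported in $[0,\infty)$, and analytic on $(0,\rho)$, where $0<\rho\le\infty$. We claim that on $(-\infty,\rho)$ it agrees with a tame $h$ satisfying $Q(\theta)h=0$ for a nonzero polynomial $Q$.

Take a nontrivial $E$-linear relation among the $D^iw$, translated so that its least shift is $0$. Near $z=0$ it reduces to $p(D)w=0$ for a nonzero polynomial $p$. So the germ of $w$ at $0$ is a finite sum of generalized eigenvectors $w_\zeta$ of $D$, with eigenvalues $\zeta\ne0$. Each $w_\zeta$ is a polynomial in $D$ applied to $w$, and is thus holonomic.

After multiplication by a power of $z$, an annihilator of $w_\zeta$ has the form $\sum_mz^mQ_m(\theta)$. We have $D\theta=\theta D$ and $Dz^m=\lambda^{-m}z^mD$. So the terms $z^mQ_m(\theta)w_\zeta$ lie in generalized eigenspaces for the distinct eigenvalues $\lambda^{-m}\zeta$, and each term vanishes. Since $(d/dz)^mz^m=(\theta+1)\cdots(\theta+m)$, a nonzero polynomial in $\theta$ annihilates $w_\zeta$. The product $Q$ of these polynomials annihilates the germ of $w$.

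Continue this germ along $(0,\infty)$ as a solution $h$ of $Q(\theta)h=0$, with $h=0$ on $(-\infty,0)$. Then $h$ is analytic on $(0,\infty)$. Hence $p(D)h=0$ everywhere, so $h$ is tame, and $h=w$ on $(-\infty,\rho)$. This proves the claim.

**Step 3: The pieces are polynomials.** Apply the claim at $b_1,\dots,b_J$ in turn, subtracting each time. This gives $\mu=\sum_j\tau_{b_j}h_j$, where $h_j$ is supported in $[0,\infty)$ and $Q_j(\theta)h_j=0$ with $Q_j\ne0$.

We argue by downward induction on $j$. Suppose $h_{j+1},\dots,h_J$ are polynomials on $(0,\infty)$. Since $\mu$ vanishes on $(b_J,\infty)$, the sum $\sum_{i\le j}h_i(z-b_i)$ is a polynomial there, and hence on $(b_j,\infty)$. The terms with $i<j$ are analytic near $b_j$. So $h_j$ agrees just to the right of $0$ with a convergent series $\sum\kappa_nz^n$.

The equation for $h_j$ gives $Q_j(n)\kappa_n=0$, so the series is finite and $h_j$ is a polynomial on $(0,\infty)$. Thus the measure $\mu$ has a piecewise polynomial density away from $b_1,\dots,b_J$. It is a spline. □

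## C Proofs for Section 5

### C.1 Proof of Lemma 6

Here $E$ and $K$ denote their versions with real coefficients. Let $\mu$ be the given law, supported in $[0,R]$. For each state $y$ of its chain, translate $\mu_y$ so that its support starts at $0$, and let $f_y$ be the resulting transform. Conditioning on the first $m$ transitions and using (3) gives

$$\sum_ye_{m,y}(t)f_y(t)=\hat\mu(\lambda^mt)=\sum_{b\in\mathcal B}e^{\lambda^mbt}\,p_b(\lambda^{-m}/t).\tag{7}$$

Each $e_{m,y}\in E$ has nonnegative coefficients and exponents in $[0,\lambda^mR]$. Let $W$ be the $K$-span of the $f_y$ and of $1,t^{-1},\dots,t^{-d}$, where $d=\max_b\deg p_b\ge1$. We call these functions the *generators*.

**Step 1: A positive functional.** We construct a $K$-linear map $\Psi:W\to K$ that sends the generators into $E$, such that each $\Psi(f_y)$ has least exponent $0$ with a positive coefficient.

The least exponent defines a valuation on $K$, with valuation ring $\mathcal O$. Call a sum *normalized* if its term of least exponent is $1$. Choose a minimal subfamily $f_1,\dots,f_r$ that generates the same $\mathcal O$-module as all the $f_y$. It is $K$-independent: dividing a relation by a coefficient of least valuation would make one member redundant. Write

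$$qf_y=\sum_{l\le r}q_{yl}f_l,$$

where $q$ is normalized and the $q_{yl}\in E$ have nonnegative exponents. Let $\bar q_y\in\mathbb R^r$ list their coefficients at exponent $0$.

Suppose $\sum_y\kappa_y\bar q_y=0$ with $\kappa\ge0$ and $\kappa\ne0$. Then $q\sum_y\kappa_yf_y$ is the transform of a signed measure that vanishes near $0$. But near $0$ this measure equals a nonzero nonnegative combination of laws whose supports contain $0$, a contradiction.

By Gordan's theorem, there is $u\in\mathbb R^r$ with $u\cdot\bar q_y>0$ for all $y$. Set $\Psi(f_l)=u_lq$, so that $\Psi(f_y)=\sum_lu_lq_{yl}$. Extend $\Psi$ to $W$ and multiply it by a normalized common denominator of its values on the generators.

**Step 2: A graph.** Choose a basis $\psi_1,\dots,\psi_k$ of the dual of $W$, scaled to send the generators into $E$. Let $\Omega$ be the finite set of exponents in the values of $\Psi,\psi_1,\dots,\psi_k$ on the generators. It contains $0$ and does not depend on $m$.

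Let $\mathcal P_m$ be the set of exponents of the $e_{m,y}$. Form a graph on $\mathcal P_m\cup\lambda^m\mathcal B$ by joining two points when their difference lies in $\Omega-\Omega$.

*Every vertex is within $O(\lambda^m)$ edges of $\lambda^m\mathcal B$.* Apply $\Psi$ to (7) and examine the coefficient at an exponent $z\in\mathcal P_m$. The terms of least exponent in the $\Psi(f_y)$ contribute a positive amount on the left. So either $z\in\lambda^m\mathcal B+\Omega$, or $z-\omega\in\mathcal P_m$ for some positive $\omega\in\Omega$. The second alternative can be repeated only $O(\lambda^m)$ times inside $[0,\lambda^mR]$.

*Some component contains two points of $\lambda^m\mathcal B$.* For a component $C$, keep only the exponents in $C$ in the $e_{m,y}$ and on the right of (7). Let $w_C\in W$ be the difference of the two resulting sides. The exponents of $\psi_i(w_C)$ lie in $C+\Omega$, and these sets are disjoint for distinct components. Since $\sum_Cw_C=0$, every $\psi_i(w_C)$ vanishes, and so $w_C=0$.

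Now take the component of a point $\lambda^mb$ with $p_b$ nonconstant. If it contained no other point of $\lambda^m\mathcal B$, then $w_C=0$ would equate an entire function with $e^{\lambda^mbt}p_b(\lambda^{-m}/t)$. The latter has a pole at $0$.

**Step 3: Counting.** Take a path between two distinct points of $\lambda^m\mathcal B$. Label each vertex by a nearest point of $\lambda^m\mathcal B$ in the graph. The label changes across some edge, so two distinct points of $\lambda^m\mathcal B$ are $O(\lambda^m)$ edges apart.

Thus $\lambda^m(b-b')$ is a sum of $O(\lambda^m)$ elements of $\Omega-\Omega$ for some $b\ne b'$. One pair $b,b'$ serves for infinitely many $m$. For those $m$, the number $\lambda^m$ is a sum of $O(\lambda^m)$ elements of the fixed finite set $\Omega'=(\Omega-\Omega)/(b-b')$.

These powers lie in a finitely generated abelian group. So one of them is an integer combination of smaller ones, and $\lambda$ is an algebraic integer. Let $\lambda'$ be a conjugate. Extend the embedding of $\mathbb Q(\lambda)$ that sends $\lambda$ to $\lambda'$ to a $\mathbb Q$-linear map on the span of $\mathbb Q(\lambda)\cup\Omega'$. Applying this map gives $|\lambda'|^m=O(\lambda^m)$ for infinitely many $m$. Hence $|\lambda'|\le\lambda$. □

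### C.2 Proof of Lemma 7

Call a finite family of laws *closed* if each member is a finite mixture of laws $b+\beta\nu$, with $b\ge0$ and $\nu$ in the family. Here $b+\beta\nu$ is the image of $\nu$ under $z\mapsto b+\beta z$.

Every member $\mu$ of a closed family is a $\beta$-law. Create a state of cost $b/\beta$ for each pair $(b,\nu)$ that occurs, and let it move according to the mixture for $\nu$. Add a zero-cost initial state that moves according to the mixture for $\mu$. Iterating the mixtures $n$ times represents $\mu$ as the law of the cost through period $n$, plus a remainder of size $O(\beta^n)$. So $Z$ has law $\mu$.

A point mass forms a closed family. Closedness is preserved by finite unions, by adding a mixture of members, and by applying $z\mapsto b+\rho z$ to all members, with $b\ge0$ and $\rho>0$. This settles finitely supported laws.

Now let $\lambda$ be a weak Perron number. Some power of $\lambda$ strictly exceeds the moduli of its other conjugates [5]. By Lind's theorem [20], $\lambda$ is then the spectral radius of an irreducible nonnegative integer matrix. Let $\ell$ be a positive eigenvector. The eigenvalue equation says that each interval $[0,\ell_i]$ can be tiled by intervals of lengths $\beta\ell_j$.

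Fix $d$, and for $0\le k\le d$ let $\nu_{i,k}$ have density proportional to $z^k(\ell_i-z)^{d-k}$ on $[0,\ell_i]$. On a tile $[b,b+\beta\ell_j]$, both $z$ and $\ell_i-z$ are nonnegative combinations of $z-b$ and $b+\beta\ell_j-z$. Expanding the product shows that the $\nu_{i,k}$ form a closed family.

Finally, cut any spline at its breakpoints and at the isolated zeros of its density. It becomes a mixture of point masses and polynomial densities that are positive on open intervals $(b,b')$. By Bernstein's theorem [21], each such polynomial is a nonnegative combination of the products $(z-b)^k(b'-z)^{d-k}$ for some $d$. Up to normalization, these are the densities of affine images of the $\nu_{1,k}$. So the spline belongs to a closed family. □
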